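# Modulus-Based Synchronous Multisplitting TOR Methods with Self-Adaptive Weights for P-Matrix and Sufficient Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In 2017, Zhang and Gu introduced global modulus-based synchronous multisplitting multi-parameters TOR methods for $H_+$-matrices and remarked that good weighting matrices can speed them up. We ask how much the weights can achieve. Suppose that they may change at every step, that the old iterate also receives a diagonal weight, and that one splitting is the Jacobi splitting with $\Omega=\mathrm{diag}(A)$. We give a choice of weights that converges for every $P$-matrix. For $\|A\|_2\le1$, its convergence factor is at most $1-\nu/300$, where $\nu$ is a Euclidean form of the Mathias–Pang constant. This order is optimal in the worst case for compatible multisplittings with $0\le\beta_k,\gamma_k\le\alpha_k\le1$. Applied to a regularized problem, the method finds an $\varepsilon$-solution of any solvable problem with a sufficient matrix using $\tilde O(\varepsilon^{-3/2})$ products with $A$ and $A^T$. The bound is polynomial in the handicaps of $A$ and $A^T$ and independent of the dimension. In contrast, we construct polynomially conditioned $P$-matrices on which every compatible TOR multisplitting with fixed weights and parameters, in the given ordering, is at best exponentially slow.

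**Keywords:** modulus-based method; linear complementarity problem; weighting matrix; $P$-matrix; sufficient matrix

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in\mathbb R^n$ such that

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0.\tag{1}$$

It has a unique solution for every $q$ exactly when $A$ is a $P$-matrix [1].

Bai introduced modulus-based splitting methods [2], and Bai and Zhang developed their synchronous multisplitting form [3]. Cvetković and Kostić [4] and Zhang and Li [5] enlarged the parameter ranges. Zhang and Gu added TOR splittings and a global relaxation step [6]. These papers treat positive definite matrices or $H_+$-matrices. Later results for $P$-matrices impose an additional contraction condition; see the review [7] and [8, Theorem 4.1].

The convergence conditions in [3–6] do not involve the weighting matrices, although Remark 2 of [6] suggests choosing them to gain speed. We ask which problems can be solved by choosing the weights, and how fast. Theorem 3 shows that adaptive weights reach all $P$-matrices, at a rate polynomial in a condition number, when the Jacobi iterate and the old iterate are among the vectors being averaged. Theorem 4 treats sufficient matrices by regularization. Theorem 5 shows that the order of the rate is optimal in the usual parameter range. Theorem 6 shows that, for compatible TOR multisplittings in the given ordering, fixed weights cannot give a polynomial rate.

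Optimized weights have been used for linear systems with $H$-matrices [9]. Fisher and Fuller showed that widely separated diagonal steps can stabilize linear iterations [10], which is the phenomenon behind Theorem 6. Our inner solver uses proximal regularization with a relative error test, in the manner of [11,12].

The work bound can also be compared with methods outside the splitting family. Interior-point methods for sufficient matrices solve linear systems, and their classical iteration bounds depend on $n$ [13]; see [14] for recent work on Newton steps. The standard analysis of gradient descent, applied to the Fischer–Burmeister merit function [15], gives a bound quadratic in the condition number. After regularization this becomes $\tilde O(\varepsilon^{-2})$, where $\tilde O$ hides logarithms. We know of no earlier dimension-free bound for sufficient matrices with a smaller exponent. For positive semidefinite matrices, $\tilde O(\varepsilon^{-1})$ is already known [16], so our work bound is of interest outside that class.

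## 2. Notations and Lemmas

Norms are Euclidean. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$, and apply these operations to vectors componentwise. As in [6], let

$$\mathrm{RES}(z)=\|\min(z,Az+q)\|.$$

Scaling $A$ and $q$ by a positive number does not change (1), so we normally assume $\|A\|\le1$. Then RES is $\sqrt2$-Lipschitz.

A *$P$-matrix* has all principal minors positive. For such a matrix define

$$\nu=\min_{\|y\|=1}\sum_i\big(y_i(A^Ty)_i\big)_+,\qquad \kappa=\max_{V\ne\emptyset}\|A_{VV}^{-1}\|.\tag{2}$$

These are variants of the constants of Mathias and Pang [17] and Chen and Xiang [18]. The minimum in (2) is positive exactly for $P$-matrices [1].

For $R\ge1$, write $A\in\mathcal P(R)$ if for every $y$ there is a diagonal matrix $H$ with $I\le H\le RI$ and $y^THAy\ge0$. This is the class $P_*((R-1)/4)$ of [13], so the *handicap* of $A$ is at most $(R-1)/4$. A matrix is *sufficient* exactly when $A,A^T\in\mathcal P(R)$ for some $R$ [19].

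**Lemma 1.** *Let $A$ be a $P$-matrix with $\|A\|\le1$, and let $z_*$ solve (1). Then $\|(A_{VV}+\Lambda)^{-1}\|\le\kappa$ for every $V$ and every nonnegative diagonal $\Lambda$. Moreover, $\|z-z_*\|\le3\kappa\,\mathrm{RES}(z)$ for all $z$.*

**Proof.** Bounds of this kind are standard [17,18]. Let $M$ be a $P$-matrix and increase its $i$th diagonal entry. By the Sherman–Morrison formula, the new inverse is a convex combination of $M^{-1}$ and the zero-padded inverse of $M$ with index $i$ deleted. Induction on the number of nonzero entries of $\Lambda$ gives the first bound.

Put $w=Az+q$, $f=\min(z,w)$ and $y=z-f-z_*$. The vectors $z-f$ and $w-f$ are nonnegative and complementary, so $y_i(Ay+(A-I)f)_i\le0$ for all $i$. On the support $V$ of $y$, this gives $(A_{VV}+\Lambda)y_V=((I-A)f)_V$ for some diagonal $\Lambda\ge0$. Hence $\|y\|\le2\kappa\|f\|$. Since $\kappa\ge1$, the second bound follows. □

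**Lemma 2.** *Let $A$ be a $P$-matrix with $\|A\|\le1$. Then $1/(3\kappa^2)\le\nu\le1/\kappa\le1$, and for all $y,e\in\mathbb R^n$,*

$$\sum_i\big(y_i(A^Ty-e)_i\big)_+\ge\nu\,\big(\|y\|-\kappa\|e\|\big)_+^2.\tag{3}$$

**Proof.** If $y$ is supported on $V$, then $\nu\|y\|^2\le\|y\|\,\|A_{VV}^Ty_V\|$. Thus $\nu\le1/\kappa$.

For the lower bound, let $g=A^Ty$ and $\pi=\sum_i(y_ig_i)_+$. Let $U=\{i:y_ig_i\ge y_i^2\}$, with complement $V$. For $i\in V$, put $r_i=g_i$ if $y_ig_i>0$ and $r_i=0$ otherwise. Then $\|y_U\|^2+\|r\|^2\le\pi$, and

$$(A_{VV}^T+\Lambda)y_V=r-(A_{UV})^Ty_U$$

for some diagonal $\Lambda\ge0$. Lemma 1 gives $\|y\|^2\le(1+2\kappa^2)\pi\le3\kappa^2\pi$.

For (3), let $g=A^Ty-e$, let $V$ be the support of $y$, and put $\Lambda_{ii}=|g_i/y_i|$ on $V$. Choose $s$ supported on $V$ with $(A_{VV}^T+\Lambda)s_V=-e_V$. Then $\|s\|\le\kappa\|e\|$. For $y'=y+s$ and $i\in V$,

$$y_i'(A^Ty')_i=(y_i+s_i)(g_i-\Lambda_{ii}s_i).$$

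This equals $\Lambda_{ii}(y_i^2-s_i^2)$ if $y_ig_i\ge0$, and $-\Lambda_{ii}(y_i+s_i)^2$ otherwise. In both cases it is at most $(y_ig_i)_+$. Apply the definition of $\nu$ to $y'$. □

**Lemma 3** ([20, Theorem 10.42]). *Let $\Theta$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let $\hat z$ minimize it on a closed convex set $Q$. After $j$ steps from $z\in Q$, Nesterov's accelerated projected gradient method gives $v\in Q$ with*

$$\Theta(v)-\Theta(\hat z)\le\big(1-\sqrt{\mu/L}\big)^j\Big(\Theta(z)-\Theta(\hat z)+\frac\mu2\|z-\hat z\|^2\Big).$$

## 3. Modulus-Based Multisplitting TOR Methods with Self-Adaptive Weights

Let $D=\mathrm{diag}(A)$ have positive diagonal. Write $A=D-L_k-F_k-U_k$ for $k=1,\dots,l$, with $L_k$ and $F_k$ strictly lower triangular. We call the multisplitting *compatible* if

$$|D-A|=|L_k|+|F_k|+|U_k|,\qquad k=1,\dots,l.\tag{4}$$

Let $\Omega$ be a positive diagonal matrix. The scaling constant of [6] only rescales $x$, and we take it to be $2$. Then $z^{(m)}=x^{(m)}_+$, and the local systems of [6] read

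$$(D+\alpha_k\Omega-\beta_kL_k-\gamma_kF_k)\big(x^{(m,k)}-x^{(m)}\big)=-2\alpha_k\big(Ax^{(m)}_+-\Omega x^{(m)}_-+q\big).\tag{5}$$

The solution of (1) corresponds to $x_*=z_*-\Omega^{-1}(Az_*+q)$.

**Method 1** (GMSMMTOR [6]). *Fix nonnegative diagonal matrices $E_k$ with sum $I$. For $m=0,1,\dots$, solve (5) and set*

$$x^{(m+1)}=\omega\sum_{k=1}^lE_kx^{(m,k)}+(1-\omega)x^{(m)}.$$

The global relaxation step gives the old iterate a scalar weight. We treat the old iterate like the local results instead. Put $x^{(m,0)}=x^{(m)}$ and consider

$$x^{(m+1)}=\sum_{k=0}^lE_k^{(m)}x^{(m,k)},\qquad E_k^{(m)}\ge0\text{ diagonal},\qquad\sum_{k=0}^lE_k^{(m)}=I.\tag{6}$$

The possible values of $z^{(m+1)}$ form the box

$$Q_m=\prod_i\Big[\min_k\big(x_i^{(m,k)}\big)_+,\ \max_k\big(x_i^{(m,k)}\big)_+\Big].$$

To obtain a given $u\in Q_m$, take $x_i^{(m+1)}$ to be the point of $[\min_kx_i^{(m,k)},\max_kx_i^{(m,k)}]$ nearest to $u_i$. So it is enough to choose a point of $Q_m$.

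For the rest of this section assume

$$\|A\|\le1,\qquad\Omega=D,\qquad\alpha_1=1,\qquad\beta_1=\gamma_1=0.\tag{7}$$

The other splittings are arbitrary, with $\alpha_k\ge0$, and may be absent. By (5), $x^{(m,1)}=z^{(m)}-D^{-1}(Az^{(m)}+q)$. Since $0<D_{ii}\le1$,

$$z^{(m)}\in Q_m,\qquad z^{(m)}-\min\big(z^{(m)},Az^{(m)}+q\big)\in Q_m.\tag{8}$$

We choose the weights by minimizing a convex majorant of $\frac12\mathrm{RES}^2$. Given $z\ge0$, put

$$w=Az+q,\qquad f=\min(z,w),\qquad p=\tfrac12w_-,\qquad J=\{i:w_i>z_i\}.$$

For $i\in J$, let $g_i(t)=\frac12t^2$ and $h_i(t)=t_-^2$. For $i\notin J$, let

$$g_i(t)=(t-z_i-p_i)_+^2,\qquad h_i(t)=p_i^2+(t+p_i)_-^2+\int_0^t\min(s_+,z_i)\,ds.$$

Define

$$\varphi_z(u)=\sum_i\big[g_i(u_i)+h_i((Au+q)_i)\big].\tag{9}$$

**Lemma 4.** *For $u\ge0$, put $v=Au+q$, $f'=\min(u,v)$, $a_i=g_i'(u_i)$, $b_i=h_i'(v_i)$, and*

$$\Delta_i=\big[g_i(z_i)-g_i(u_i)-a_i(z_i-u_i)\big]+\big[h_i(w_i)-h_i(v_i)-b_i(w_i-v_i)\big].$$

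*Let $a^0,b^0$ be the values of $a,b$ at $u=z$. Then:*

*(i) $\varphi_z$ is convex, its gradient $a+A^Tb$ is $4$-Lipschitz, and $2\varphi_z(u)\ge\mathrm{RES}(u)^2$, with equality at $u=z$;*

*(ii) $(a_i^0,b_i^0)$ equals $(f_i,0)$ on $J$ and $(0,f_i)$ off $J$, and $(a_i-a_i^0)^2+(b_i-b_i^0)^2\le4\Delta_i$;*

*(iii) $b_if_i'\ge0$ and $|b_i|\le2|f_i'|+|z_i-u_i|$;*

*(iv) $-a_ib_i\le2\Delta_i$.*

**Proof.** We omit the index $i$. The functions $g$ and $h$ are convex with $2$-Lipschitz derivatives. Hence each bracket in $\Delta$ is at least one quarter of the squared difference of the corresponding derivatives. This and direct evaluation at $u=z$ give (ii), and all of (i) except the majorization.

On $J$ the majorization is immediate. Off $J$, if $v\le0$, then $\frac12f'^2=\frac12v^2\le p^2+(v+p)_-^2$. If $v>0$, then

$$\tfrac12f'^2=\int_0^{f'}\min(s,z)\,ds+\tfrac12(f'-z)_+^2\le\int_0^v\min(s,z)\,ds+p^2+(u-z-p)_+^2.$$

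For (iii), if $b<0$, then $f'=v<0$ and $|b|\le2|v|$. If $b>0$, then $v>0$ and $b=\min(v,z)\le f'+|z-u|$.

For (iv), note that $a\ge0$, so we may assume $a>0>b$. On $J$, write $v=-s$. Then $\Delta=\frac12(u-z)^2+s^2+2sw$, and

$$-ab=2su\le2sw+2s|u-z|\le2\Delta.$$

Off $J$, write $a=2t$. Then $\Delta\ge t^2+2tp+\frac14(b-b^0)^2$. Since $b^0\ge-2p$,

$$-ab\le4tp+2t|b-b^0|\le2\Delta.\qquad□$$

**Method 2** (self-adaptive weights). *Assume (7), and fix $0<\lambda\le1$ and $x^{(0)}$. For $m=0,2,4,\dots$, put $z=z^{(m)}$ and $\varphi=\varphi_z$, and perform two iterations.*

*1. Solve (5). Find $u\in Q_m$ and $e\in\mathbb R^n$ such that, with $\eta=\varphi(z)-\varphi(u)$,*

$$(\nabla\varphi(u)-e)^T(y-u)\ge0\ \ \text{for all }y\in Q_m,\qquad\|e\|^2\le\lambda\eta,\qquad e^T(u-z)\le\eta.\tag{10}$$

*Choose the weights in (6) so that $z^{(m+1)}=u$.*

*2. Solve (5) at $x^{(m+1)}$. Choose the weights so that $z^{(m+2)}$ is the projection of $u-\frac14\nabla\varphi(u)$ onto $Q_{m+1}$.*

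An exact minimizer of $\varphi$ on $Q_m$ satisfies (10) with $e=0$. The next lemma shows that much less work is needed.

**Lemma 5.** *A pair satisfying (10) can be found with $O(\lambda^{-1/2}\log(2/\lambda))$ products with $A$ and $A^T$, and $O(n)$ further operations per product.*

**Proof.** Put $\mu=\lambda/4$, $\Theta(y)=\varphi(y)+\frac\mu2\|y-z\|^2$ and $\eta_0=\Theta(z)-\min_{Q_m}\Theta$. The gradient of $\Theta$ is $5$-Lipschitz, and the minimizer satisfies $\frac\mu2\|z-\hat z\|^2\le\eta_0$. Within the stated cost, Lemma 3 gives $v\in Q_m$ with

$$\xi:=\Theta(v)-\min_{Q_m}\Theta\le\mu\eta_0/21.$$

Let $u$ be the projection of $v-\frac15\nabla\Theta(v)$ onto $Q_m$. Then $\Theta(u)\le\Theta(v)-\frac52\|u-v\|^2$. Put

$$e_0=\nabla\Theta(u)-\nabla\Theta(v)-5(u-v),\qquad e=e_0-\mu(u-z).$$

The first condition of (10) is the optimality condition of the projection. Also $\|e_0\|^2\le100\|u-v\|^2\le40\xi$. Hence

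$$\eta\ge\eta_0-\xi+\frac\mu2\|u-z\|^2\ge\frac{\|e_0\|^2}{2\mu}+\frac\mu2\|u-z\|^2.$$

This gives $\|e\|^2\le4\mu\eta$ and $e^T(u-z)\le e_0^T(u-z)\le\eta$. □

**Remark 1.** For $0<\omega\le1$, Method 1 is the case of (6) with constant weights and $E_0=(1-\omega)I$. Method 2 keeps the local systems, but choosing its weights requires products with $A^T$ and may cost more than solving those systems. Table 1 therefore lists iterations and work separately.

**Table 1.** Bounds for accuracy $\varepsilon$, with logarithmic factors omitted for Method 2.

| Weights | Matrix | Iterations | Products for the weights | Reference |
|---|---|---|---|---|
| fixed | $H_+$ | convergent in the stated parameter ranges | none | [3–6] |
| fixed, under (4) | the $P$-matrices (17) | at least exponential in $n$, asymptotically | none | Theorem 6 |
| Method 2 | any $P$-matrix | $\nu^{-1}$ | $\kappa\nu^{-1/2}$ | Theorem 3 |
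| Method 2, regularized | $A,A^T\in\mathcal P(R)$, solvable | $R^{3/2}\varepsilon^{-1}$ | $R^{7/4}\varepsilon^{-3/2}$ | Theorem 4 |

## 4. Convergence Analysis

We first recall two earlier results for comparison. In 2013, Bai and Zhang proved the following.

**Theorem 1** ([3]). *Let $A$ be an $H_+$-matrix, let $\Omega\ge D$, and assume (4). Method 1 with $F_k=0$, $\omega=1$, $\alpha_k=\alpha$ and $\beta_k=\beta$ converges if $0<\beta\le\alpha<1/\rho(D^{-1}|D-A|)$.*

In 2017, Zhang and Gu considered TOR splittings. We quote their first parameter range, restricted to $\omega\le1$.

**Theorem 2** ([6, Theorem 4]). *Let $A$ be an $H_+$-matrix, let $\Omega\ge D$, and assume (4). Method 1 converges if $0<\beta_k,\gamma_k\le\alpha_k\le1$ and $0<\omega\le1$.*

With self-adaptive weights, the $H_+$ assumption can be removed.

**Theorem 3.** *Let $A$ be a $P$-matrix, assume (7), and take $\lambda=\min\{1,(\kappa^2\nu)^{-1}\}$. For every $q$ and $x^{(0)}$, the iterates $z^{(m)}$ of Method 2 converge to $z_*$, and for even $m$,*

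$$\mathrm{RES}(z^{(m+2)})^2\le\Big(1-\frac\nu{75}\Big)\mathrm{RES}(z^{(m)})^2.\tag{11}$$

*Reducing RES by a factor $\varepsilon\le\frac12$ takes $O(\nu^{-1}\log\frac1\varepsilon)$ iterations. Choosing the weights takes a total of*

$$O\Big(\frac\kappa{\sqrt\nu}\log\frac2\lambda\,\log\frac1\varepsilon\Big)\le O\Big(\min\Big\{\kappa^2,\ \nu^{-3/2}\log\frac2\nu\Big\}\log\frac1\varepsilon\Big)\tag{12}$$

*products with $A$ and $A^T$. The implied constants are absolute.*

**Proof.** Use the notation of Lemma 4 with $z=z^{(m)}$ and $u=z^{(m+1)}$. Put

$$G=a+A^Tb-e,\qquad\Delta=\sum_i\Delta_i,\qquad\eta'=\varphi(u)-\varphi(z^{(m+2)}),\qquad\bar\eta=\eta+\eta'.$$

Both $\eta$ and $\eta'$ are nonnegative. We bound $\|f\|^2$ in terms of the total decrease $\bar\eta$.

*Step 1: the first iteration.* Since $Q_m$ is a box, the first condition of (10) holds in each coordinate. Testing it at the two points in (8) gives

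$$G_i(z_i-u_i)=|G_i|\,|z_i-u_i|\ge(f_iG_i)_+.\tag{13}$$

Put $Y=G^T(z-u)$. The definition of $\Delta$ gives $\eta=Y+e^T(z-u)+\Delta$. So, by (10),

$$Y+\Delta\le2\eta.\tag{14}$$

*Step 2: the second iteration.* Let $S=\{i:b_iG_i>0\}$. Define

$$d_i=\mathrm{sign}(b_i)\min\{|f_i'|,|G_i|/8\}\quad(i\in S),\qquad d_i=0\quad(i\notin S).$$

By Lemma 4(iii), $d_i$ lies between $0$ and $f_i'$. Hence $u-d\in Q_{m+1}$ by (8). The point $z^{(m+2)}$ minimizes $\nabla\varphi(u)^T(y-u)+2\|y-u\|^2$ over $y\in Q_{m+1}$. Therefore

$$\eta'\ge(G+e)^Td-2\|d\|^2\ge G^Td-4\|d\|^2-\tfrac18\|e\|^2\ge\tfrac12G^Td-\tfrac18\eta.$$

Thus

$$G^Td\le2\eta'+\tfrac14\eta.\tag{15}$$

*Step 3: the $P$-property.* Let $i\in S$. If $|d_i|=|f_i'|$, Lemma 4(iii) gives

$$b_iG_i\le2d_iG_i+|G_i|\,|z_i-u_i|.$$

Otherwise $G_i^2=8d_iG_i$. Since $b_i^0\in\{0,f_i\}$, (13) and Lemma 4(ii) give

$$b_iG_i\le(b_i^0G_i)_++\tfrac12(b_i-b_i^0)^2+\tfrac12G_i^2\le|G_i|\,|z_i-u_i|+2\Delta_i+4d_iG_i.$$

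Summing, $\sum_i(b_iG_i)_+\le Y+2\Delta+4G^Td$. Now $A^Tb-e=G-a$. Lemma 4(iv), (14) and (15) yield

$$\sum_i\big(b_i(A^Tb-e)_i\big)_+\le Y+4\Delta+4G^Td\le9\bar\eta.$$

By (3), and since $\kappa\|e\|\le\kappa\sqrt{\lambda\bar\eta}\le\sqrt{\bar\eta/\nu}$,

$$\|b\|\le4\sqrt{\bar\eta/\nu}.\tag{16}$$

*Step 4: the residual.* Lemma 4(ii) and (14) bound both $\|a-a^0\|$ and $\|b-b^0\|$ by $\sqrt{8\bar\eta}$. As $\nu\le1$, (16) gives $\|b^0\|\le7\sqrt{\bar\eta/\nu}$.

Take the inner product of $a^0=G+e-A^Tb-(a-a^0)$ with $a^0$. By (13) and (14), $G^Ta^0\le Y\le2\bar\eta$, so

$$\|a^0\|^2\le2\bar\eta+\|a^0\|\big(\|e\|+\|b\|+\|a-a^0\|\big).$$

Hence $\|a^0\|\le(\sqrt2+1+4+\sqrt8)\sqrt{\bar\eta/\nu}\le10\sqrt{\bar\eta/\nu}$. Consequently,

$$\|f\|^2=\|a^0\|^2+\|b^0\|^2\le150\,\bar\eta/\nu.$$

Lemma 4(i) gives $\mathrm{RES}(z^{(m+2)})^2\le\|f\|^2-2\bar\eta$, which proves (11). It also gives $\mathrm{RES}(z^{(m+1)})\le\mathrm{RES}(z^{(m)})$. Convergence follows from Lemma 1.

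Finally, Lemma 2 gives $1/\lambda\le3\kappa^2\nu$ and $1/\lambda\le1/\nu$. Multiplying the iteration count by the cost in Lemma 5, and using $\log(2/\lambda)=O(\lambda^{-1/2})$, proves (12). □

**Remark 2.** The proof of (11) uses $\nu$ and $\kappa$ only through (3), $\nu\le1$ and $\lambda\kappa^2\nu\le1$. They may therefore be replaced by a positive lower bound and an upper bound, respectively. The convergence factor per iteration is at most $(1-\nu/75)^{1/4}\le1-\nu/300$.

Next we treat sufficient matrices, using Tikhonov regularization [1].

**Theorem 4.** *Let $\|A\|\le1$ and $A,A^T\in\mathcal P(R)$, and suppose that (1) has a solution $z_*$. For $0<\varepsilon\le1$, put $\delta=\varepsilon/(2\sqrt R)$. Apply Method 2 to* LCP$(q/2,(A+\delta I)/2)$ *with $x^{(0)}=0$ and $\lambda=\delta/2$. It produces $z\ge0$ with*

$$\|\min(z,Az+q)\|\le\varepsilon\|z_*\|$$

*within $O(R^{3/2}\varepsilon^{-1}\log(2R/\varepsilon))$ iterations. Choosing the weights takes $O(R^{7/4}\varepsilon^{-3/2}\log^2(2R/\varepsilon))$ products with $A$ and $A^T$.*

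**Proof.** Let $A_\delta=(A+\delta I)/2$, so that $\|A_\delta\|\le1$. Given $y$, choose $H$ with $I\le H\le RI$ and $y^THA^Ty\ge0$. Then

$$R\sum_i\big(y_i(A_\delta^Ty)_i\big)_+\ge y^THA_\delta^Ty\ge\frac\delta2\|y\|^2.$$

So $A_\delta$ is a $P$-matrix with $\nu(A_\delta)\ge\delta/(2R)$.

If $y$ is supported on $V$, choose $H$ with $y^THAy\ge0$ instead. Then

$$\frac\delta2\|H^{1/2}y\|^2\le y^THA_\delta y\le\sqrt R\,\|H^{1/2}y\|\,\|(A_\delta y)_V\|.$$

Thus $\kappa(A_\delta)\le2\sqrt R/\delta$. By Remark 2, (11) holds for $\lambda=\delta/2$, with $\delta/(2R)$ in place of $\nu$.

Let $z_\delta$ solve the regularized problem, and put $y=z_\delta-z_*$. Complementarity gives $y_i(Ay+\delta z_\delta)_i\le0$ for all $i$. With $H$ chosen so that $y^THAy\ge0$, we obtain $y^THz_\delta\le0$. Hence $\|H^{1/2}z_\delta\|\le\|H^{1/2}z_*\|$, and $\|z_\delta\|\le\sqrt R\|z_*\|$. The residual of $z_\delta$ in the original problem is therefore at most $\delta\|z_\delta\|\le\frac\varepsilon2\|z_*\|$.

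The initial residual of the regularized problem is at most $\sqrt2\|z_\delta\|$. Lemma 1 and (11) give

$$\|z^{(2j)}-z_\delta\|\le\frac{6\sqrt2\,R}\delta\Big(1-\frac\delta{150R}\Big)^{j/2}\|z_*\|.$$

This is at most $\varepsilon\|z_*\|/(2\sqrt2)$ for some $j=O(R\delta^{-1}\log(2R/\varepsilon))$. The Lipschitz bound for RES and Lemma 5 complete the proof. □

## 5. Examples and Lower Bounds

The first example shows that, in the parameter range of Theorem 2, no choice of weights improves the order of (11).

**Theorem 5.** *Let $0<\rho<1$, $q=0$ and*

$$A=\frac12\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix},$$

*so that $z_*=0$ and $\nu=(1-\rho)/2$. Assume (4), $\Omega\ge D$ and $0\le\beta_k,\gamma_k\le\alpha_k\le1$. Starting from $x^{(0)}=(1,1)^T$, every choice of weights in (6) gives $\min_iz_i^{(m)}\ge(1-2\nu)^{2m}$.*

**Proof.** The value of $\nu$ follows from $y^TAy\ge\frac{1-\rho}2\|y\|^2$ and the choice $y=(1,1)^T$. Let $x=x^{(m)}>0$, $y=x^{(m,k)}$, $\alpha=\alpha_k$ and $\theta_i=2\Omega_{ii}\ge1$. By (4), there is $t\in[0,\alpha]$ such that (5) reads

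$$\begin{aligned}(1+\alpha\theta_1)y_1&=(1+\alpha\theta_1-2\alpha)x_1+2\alpha\rho x_2,\\(1+\alpha\theta_2)y_2&=(1+\alpha\theta_2-2\alpha)x_2+(2\alpha-t)\rho x_1+t\rho y_1.\end{aligned}$$

All coefficients are nonnegative. Thus $y_1\ge\rho\min_ix_i$ and $y_2\ge\rho^2\min_ix_i$. The bound $\rho^2\min_ix_i$ is preserved by (6), and induction completes the proof. □

The second example shows that the weights must vary. Let $K_n$ be the $n\times n$ matrix with entries $1$ on and above the diagonal and $-16$ below it. Put

$$C_n=I-\tfrac12K_n,\qquad A_n=\begin{pmatrix}I&-C_n\\-I&I\end{pmatrix}\in\mathbb R^{2n\times2n}.\tag{17}$$

**Theorem 6.** *The matrix $A_n$ is a $P$-matrix with $\|A_n\|\,\kappa(A_n)=O(n^3)$. Apply Method 1 to $A_n$ with any multisplitting satisfying (4), any fixed weights, any positive diagonal $\Omega$, and any $\omega>0$, $\alpha_k\ge0$, $\beta_k,\gamma_k\in\mathbb R$. Suppose that, for some $C_0$ and $0\le\varrho<1$,*

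$$\|z^{(m)}-z_*\|\le C_0\varrho^m\|x^{(0)}-x_*\|\qquad\text{for all }q,\ x^{(0)},\ m.\tag{18}$$

*Then $\varrho\ge1-2e^{-c(n-1)}$. In contrast, Method 2 applied to $A_n/\|A_n\|$ satisfies (18) with $\varrho=1-c'n^{-6}$. Here $c$ and $c'$ are positive absolute constants.*

**Proof.** *Step 1: the matrix.* Every principal submatrix of $K_n$ is some $K_r$. For $r\ge2$, we have $K_r=17(I-Z)^{-1}$, where $Z$ has ones on the superdiagonal, $-16$ in position $(r,1)$, and zeros elsewhere. Hence $\det K_r=17^{r-1}$ and $\|K_r^{-1}\|\le1$, also for $r=1$. The eigenvalues of $C_r$ are

$$\mu=1+\frac{17}{2(\zeta-1)},\qquad\zeta^r=-16.\tag{19}$$

Consider the principal submatrix of $A_n$ on $T_1\cup(n+T_2)$. The Schur complement of its first identity block is, after reordering, block triangular with diagonal blocks $\frac12K_{|T_1\cap T_2|}$ and $I$. Its determinant is positive, and its inverse has norm $O(n)$ because $\|C_n\|=O(n)$. Block inversion gives $\kappa(A_n)=O(n^2)$, while $\|A_n\|=O(n)$. The assertion about Method 2 now follows from Theorem 3 and Lemmas 1 and 2.

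*Step 2: reduction to polynomials.* Method 1 has the form

$$x^{(m+1)}=x^{(m)}-W\big(A_nx^{(m)}_+-\Omega x^{(m)}_-+q\big),$$

where

$$W=2\omega\sum_k\alpha_kE_k(D+\alpha_k\Omega-\beta_kL_k-\gamma_kF_k)^{-1}.$$

By (4), $L_k$ and $F_k$ can be nonzero only in the positions $(n+i,i)$. So $W$ is a direct sum of lower triangular $2\times2$ blocks with nonnegative diagonals, one for each pair $\{i,n+i\}$.

Let $V$ be a union of such pairs, or a single index $i\le n$. Choose $q$ so that $x_*$ is positive on $V$ and negative off $V$. While the iterates stay in this orthant, the error on $V$ is multiplied at each step by $I-W_{VV}(A_n)_{VV}$. For each fixed $m$, take $x^{(0)}$ close enough to $x_*$ and apply (18). It follows that this matrix has spectral radius at most $\varrho$.

Put $g=1-\varrho$. The eigenvalues of $W_{VV}(A_n)_{VV}$ then have positive real part and modulus in $[g,2]$. In particular, $W$ is invertible. Write the $i$th block of $W^{-1}$ as

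$$\begin{pmatrix}a_i&0\\-c_i&b_i\end{pmatrix},\qquad a_i,b_i>0,$$

and put $P_i(s)=(1+a_is)(1+b_is)$ and $N_i(s)=1+c_is$. For $V=T\cup(n+T)$,

$$\chi_T(s):=\det\big(sW_{VV}^{-1}+(A_n)_{VV}\big)=\det\big(\mathrm{diag}_{i\in T}(P_i)-\mathrm{diag}_{i\in T}(N_i)\,C_{|T|}\big).$$

All zeros of $\chi_T$ lie in the open left half-plane. Since $\chi_T(0)>0$, its coefficients are positive.

*Step 3: bounds on the parameters.* The case $V=\{i\}$ gives $1/a_i\in[g,2]$. From

$$\chi_{\{i\}}(s)=a_ib_is^2+(a_i+b_i-c_i/2)s+\tfrac12$$

we obtain $c_i<2(a_i+b_i)$ and $1/(2a_ib_i)\in[g^2,4]$. Hence

$$a_i,b_i\in[g/8,\ g^{-2}].\tag{20}$$

The linear coefficient of $\chi_{\{i,j\}}=(P_i-N_i/2)(P_j-N_j/2)+4N_iN_j$ is positive, so

$$c_i+c_j>-\tfrac2{15}(a_i+b_i+a_j+b_j).$$

Put $M_i=\max(a_i,b_i)$, and discard one index $j$ with the smallest $M_j$. Every remaining index satisfies

$$t_i:=c_i/M_i\in[-5,4],\qquad\xi_i:=\min(a_i,b_i)/M_i\in[0,1].$$

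*Step 4: similar indices cause instability.* We divide the remaining indices into two types.

*Type 1: $t_i\le1/25$.* Put $\ell_i=M_i$. In the variable $\sigma=\ell_is$, the pair $(P_i,N_i)$ has the form

$$P=(1+\sigma)(1+\xi\sigma),\qquad N=1+t\sigma.$$

Take $r=4$ and $\zeta=\sqrt2(1+\mathrm i)$ in (19). The reciprocals of the zeros of $P-\mu N$ have sum $(1+\xi-t)/(\mu-1)-t$. Its real part is at least

$$\frac{24}{25}\cdot\frac{2(\sqrt2-1)}{17}-\frac1{25}>0.$$

*Type 2: $t_i>1/25$.* Put $\ell_i=\min(a_i,b_i)$. In the variable $\sigma=\ell_is$, the pair $(\xi_iP_i,\xi_iN_i)$ has the form

$$P=(\xi+\sigma)(1+\sigma),\qquad N=\xi+t\sigma.$$

For $\zeta=16^{1/r}e^{\mathrm i\pi/r}$, we have $r(\zeta-1)\to\ln16+\mathrm i\pi$ as $r\to\infty$. So we can fix $r$ with $\mathrm{Re}\,\mu>50$. The zeros of $P-\mu N$ have sum $\mu t-1-\xi$, whose real part is positive.

For each type, with its value of $r$, the polynomial $\det(PI-NC_r)=\prod_\mu(P-\mu N)$ is not identically zero and has a zero in the open right half-plane. This holds on the whole closed rectangle of values $(\xi,t)$ for that type.

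It follows that there is an absolute constant $\varepsilon_0>0$ with the following property: no $r$ indices of one type have their points $(\xi_i,t_i,\ln\ell_i)$ in a common cube of side $\varepsilon_0$. Otherwise, take a sequence of such index sets $T$ with sides tending to zero. Rescale $s$ by one of the $\ell_i$, and for type 2 multiply row $i$ by $\xi_i$. Along a subsequence, the polynomials $\chi_T$ converge to one of the polynomials above. By Hurwitz's theorem they eventually have a zero in the right half-plane, contrary to Step 2.

By (20), all the points are covered by $O(\ln(8/g^3))$ cubes of side $\varepsilon_0$. Thus $n-1=O(\ln(2/g))$, which is the required bound. □

## 6. Conclusions

When the Jacobi iterate and the old iterate are among the vectors being averaged, adaptive weights extend modulus-based multisplitting TOR methods from $H_+$-matrices to all $P$-matrices. With regularization they also cover solvable problems with sufficient matrices. The iteration bound has optimal order in the parameter range of Theorem 2, and on the matrices (17) it is exponentially better than what fixed weights allow.

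The results are theoretical, and we report no numerical experiments. Theorem 6 uses (4) and the given ordering, so it does not cover reordered or arbitrary splittings. We do not know whether the exponent $3/2$ in the work bound of Theorem 4 can be lowered to $1$.
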